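# A Short Proof of a Corrected Quality-Regret Bound for Online Worker Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. schedule crowdsourcing workers of unknown quality with a resource-weighted Upper Confidence Bound (UCB) index, and state a bound on the resulting quality regret. Their proof tacitly assumes that a selected worker supplies at least one unit of resource, and that each estimate concentrates like an average with one independent reading per unit. Under these two premises, we prove the bound with its original constants in two short paragraphs. One integral over $[0,1]$ replaces the usual union bound over sample counts. The bound is false without additional hypotheses, so we also determine how far the second premise can be dropped. Under the first premise alone, the bound holds for the algorithm as published when all per-slot resource caps are at most 4. For every larger cap, it fails on some instance.

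**Key Words and Phrases:** Mobile crowdsourcing, unknown worker scheduling, upper confidence bound, regret analysis

## 1 Introduction

A crowdsourcing platform must learn the quality of its workers while it buys their resources. Wang et al. [15] combine Lyapunov optimization with a UCB ranking for this purpose. Their main result on learning, Theorem 5.4, bounds the regret caused by ranking an inferior worker first. We address that theorem. Their Theorems 5.1–5.3, on the Lyapunov controller, are not needed here.

The difficulty is that the amount of data behind an estimate is random and depends on earlier observations. The proof in [15] sums over all possible amounts for two workers, and the shorter textbook proofs sum over the amounts for one worker at a time. We avoid both sums. For a *fixed level* $\lambda$, Markov's inequality shows that $\lambda$ is unlikely to lie between the confidence radius and the estimation error, whatever the amount of data. The excess of the error over the radius is the length of the set of such levels, so one integration bounds its mean.

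We cannot prove Theorem 5.4 without hypotheses, because in that form it is false. Our contributions are as follows.

— We prove the bound, with a smaller additive term, under the premises used in its original proof: selected workers supply at least one unit, and estimates concentrate as if each unit gave an independent reading (Theorem 4.2). This is the simplified proof.

— We keep only the first premise and prove the bound for the published initialization, with one score per slot and caps at most 4 (Theorem 4.3).

— We show that 4 cannot be replaced by any larger number (Proposition 4.4).

Section 2 discusses earlier proofs, Section 3 fixes the model, Section 4 gives the analysis, and Section 5 concludes.

## 2 Related Works

### 2.1 Proofs of the UCB Bound

The constants $8$ and $1+\pi^2/3$, and the argument followed in [15], come from Auer et al. [2]. The shortest proofs we know are of the kind given by Bubeck and Cesa-Bianchi [3], Seldin [12], and Slivkins [13]. They apply Hoeffding's inequality at each fixed sample count and then take a union bound over the counts. We retain their threshold for the number of selections after which the radius is at most half the gap.

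Expected violations of confidence bounds appear in the regret decomposition of Russo and Van Roy [10]. Treating the two arms separately, with a margin below the best mean, is standard [7, Chapter 8]. Ren and Zhang [8] obtain sharp Gaussian bounds by studying the shortfall of the best arm's index.

### 2.2 Random Sample Sizes and Weak Exploration

Integrating exponential supermartingales over their parameter is the method of mixtures [9]. Abbasi-Yadkori et al. [1] use a Gaussian mixture to analyze a modified UCB index. Garivier and Moulines [4] treat discounted averages by peeling. Our Lemma 4.1 belongs to the mixture method, but it reads the integral as the length of an interval and evaluates no Gaussian integral. We do not know an earlier use of this observation in the analysis of UCB.

Salomon et al. [11] show that the bonus $\sqrt{\rho\ln t/n}$ can give polynomial regret when $\rho<1/2$. Proposition 4.4 adapts their two-arm example to worker scheduling.

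### 2.3 Comparison Analysis

| Proof | Treatment of the random sample size |
|---|---|
| [2, 15] | Union bound over pairs of counts |
| [3, 12, 13] | Union bound over single counts |
| [4, 11] | Peeling over geometric ranges |
| [1] | Gaussian mixture and a stopping argument |
| Theorem 4.2 | Markov's inequality and one integral over $[0,1]$ |

The proof of Theorem 4.2 needs no pre-drawn reward sequence, union bound, maximal inequality, or split into failure events. For classical UCB, the saving in length over the textbooks is modest. The same lines, however, also cover adaptively chosen real resource amounts, for which there is no finite list of counts to sum over.

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $m\ge2$ workers and $T$ slots. In slot $t$, worker $j$ supplies $r_j^t\in[0,b_j^{\max}]$ units and then receives a score $q_j^t\in[0,1]$. Let $\mathcal G_t$ contain everything known after the allocation of slot $t$ is chosen and before its scores are revealed. We assume $\mathbb E[q_j^t\mid\mathcal G_t]=q_j$.

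Put $N_j^t=\sum_{s\le t}r_j^s$, which is $CB_j^t$ in [15]. The learned quality is

$$\tilde q_j^t=\frac{1}{N_j^t}\Big(r_j^1\tilde q_j^1+\sum_{s=2}^t r_j^sq_j^s\Big).$$

The *published start* is $\tilde q_j^1=1$. The *observed start* is $\tilde q_j^1=q_j^1$.

For $2\le t\le T$, define

$$H_t=\sum_jN_j^{t-1},\qquad \eta_j^t=\sqrt{\frac{2\ln H_t}{N_j^{t-1}}},\qquad \hat q_j^t=\tilde q_j^{t-1}+\eta_j^t,\qquad e_j^t=\tilde q_j^{t-1}-q_j.$$

Equation (21) of [15] has $\tilde q_j^t$ in the index, but only $\tilde q_j^{t-1}$ is available when slot $t$ is scheduled.

The *leader* $I_t$ is the worker ranked first, so it maximizes $\hat q_j^t$. As in [15], let

$$S_j(t)=1+\sum_{s=2}^t\mathbb I\{I_s=j\}.$$

Other workers may also be recruited. The allocation is arbitrary apart from the assumptions below.

### 3.2 Assumptions

**(A)** Every worker supplies at least one unit in slot 1, and the leader supplies at least one unit in each later slot.

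This is used in [15] to derive Equation (47). With $L=\ln(T\sum_jb_j^{\max})$, it gives

$$N_j^t\ge S_j(t),\qquad \ln t\le\ln H_t\le L,\qquad L\ge\ln 2T.\tag{1}$$

**(C$_\kappa$)** For every worker $j$, slot $t$, and real $\theta$,

$$\mathbb E\big[\exp\big(\theta r_j^t(q_j^t-q_j)\big)\mid\mathcal G_t\big]\le\exp(\kappa\theta^2r_j^t/8).$$

Hoeffding's lemma [5] states that $\mathbb E e^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ when $X\in[0,1]$. It has two consequences here.

- (C$_\kappa$) holds automatically if all caps are at most $\kappa$.
- (C$_1$) holds for arbitrary caps if each unit gives an independent reading in $[0,1]$ and the score is their average.

Equations (44) and (45) of [15] treat $\tilde q_j$ as an unbiased average with one independent reading per unit. Condition (C$_1$) with the observed start formalizes that premise.

### 3.3 Problem Definition

Let $*$ denote a best worker, with mean $q^*$. Put $d_i=q^*-q_i$ and $\Delta_i=N_i^Td_i$. Theorem 5.4 of [15] asserts

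$$Re_m:=\sum_{i:d_i>0}\Delta_i\,\mathbb ES_i(T)\le\sum_{i:d_i>0}\frac{8(N_i^T)^2L}{\Delta_i}+\Big(1+\frac{\pi^2}3\Big)\sum_{i:d_i>0}\Delta_i.\tag{2}$$

It suffices to prove, for each $i$ with $d_i>0$, that

$$\mathbb ES_i(T)\le\frac{8L}{d_i^2}+1+\frac{\pi^2}3.\tag{3}$$

Multiplying (3) by $\Delta_i$ and summing gives (2) for every realization of the weights $\Delta_i$. These weights can grow with $T$, so we make no separate claim that $Re_m$ is sublinear.

## 4 Performance Analysis

Fix a worker $i$ with $d=d_i\in(0,1]$, and write $x^+=\max(x,0)$.

### 4.1 Regret Analysis

**Lemma 4.1.** *Assume (A), (C$_1$), and the observed start. For every worker $j$, every $2\le t\le T$, and either sign,*

$$\mathbb E\big(\pm e_j^t-\tfrac34\eta_j^t\big)^+\le t^{-2}.$$

*Proof.* Write $e=\pm e_j^t$, $\eta=\eta_j^t$, and $N=N_j^{t-1}$, and fix $\lambda\in[0,1]$. Applying (C$_1$) with $\theta=\pm4\lambda$ in slots $t-1,\dots,1$ gives

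$$\mathbb E\exp\big(N(4\lambda e-2\lambda^2)\big)\le1.$$

If $\frac34\eta\le\lambda\le e$, the exponent is at least $2N\lambda^2\ge\frac94\ln H_t\ge2\ln t$. By Markov's inequality, this event has probability at most $t^{-2}$. Since $e\le1$,

$$\mathbb E\big(e-\tfrac34\eta\big)^+=\int_0^1\mathbb P\big\{\tfrac34\eta\le\lambda\le e\big\}\,d\lambda\le t^{-2}.\qquad\square$$

**Theorem 4.2.** *Assume (A), (C$_1$), and the observed start. For all caps and all $T$,*

$$\mathbb ES_i(T)\le\frac{8L}{d^2}+1+\frac{2d}{L}.$$

*In particular, (3) and (2) hold.*

*Proof.* Let $k=\lceil8L/d^2\rceil$. Suppose that $I_t=i$ and $S_i(t-1)\ge k$. Then $t>k$, and $\eta_i^t\le d/2$ by (1). The inequality $\hat q_i^t\ge\hat q_*^t$ gives

$$d\le e_i^t+\eta_i^t-e_*^t-\eta_*^t\le\tfrac78d+\big(e_i^t-\tfrac34\eta_i^t\big)^++\big(-e_*^t-\tfrac34\eta_*^t\big)^+.$$

The last two terms therefore sum to at least $d/8$. By Lemma 4.1 and Markov's inequality, this has probability at most $16/(dt^2)$. Hence

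$$\mathbb ES_i(T)\le k+\sum_{t>k}\frac{16}{dt^2}\le k+\frac{16}{dk}\le\frac{8L}{d^2}+1+\frac{2d}L.$$

Finally, $2d/L\le2/\ln2<\pi^2/3$. $\square$

This completes the simplified proof. The rest of the section concerns what happens when its concentration premise is removed.

### 4.2 The Published Start with One Score per Slot

A single score carrying weight $r>1$ need not satisfy (C$_1$), and the published start is biased. The level argument still controls the best worker. For worker $i$, we also use Ville's inequality [14]: a nonnegative supermartingale starting at a value at most 1 ever exceeds $e^y$ with probability at most $e^{-y}$.

**Theorem 4.3.** *Assume (A), (C$_4$), and the published start, and let $\nu=\mathbb Er_i^1$. Then*

$$\mathbb ES_i(T)\le2+\frac{4L+2\nu+13}{d^2}.\tag{4}$$

*Inequality (3) holds if $\nu\le4$ or $4L\ge2\nu+13$. In particular, if all caps are at most 4, then (A) alone implies (2) for the published start and every $T$.*

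*Proof.* Put $a=d/5$, $c=4d/5$, and $M_j^t=N_j^t(\tilde q_j^t-q_j)$. If $I_t=i$, then $\hat q_*^t\le q^*-a$ or $\hat q_i^t\ge q_i+c$. We count the two kinds of slots separately. All supermartingales below are indexed by $t\ge1$ and adapted to $(\mathcal G_{t+1})$.

*The best worker.* For $\lambda\ge0$, condition (C$_4$) makes

$$W_t(\lambda)=\exp(-\lambda M_*^t-\lambda^2N_*^t/2)$$

a supermartingale. Since $M_*^1\ge0$, its mean is at most 1.

Suppose $\hat q_*^t\le q^*-a$, and write $\eta=\eta_*^t$ and $N=N_*^{t-1}$. Then $\eta+a\le-e_*^t\le1$. For every $\lambda\in[\eta,\eta+2a]\subseteq[0,1+a]$,

$$\ln W_{t-1}(\lambda)\ge\frac{N\lambda(2\eta+2a-\lambda)}2\ge\frac{N\eta(\eta+2a)}2=\Big(1+\frac{2a}\eta\Big)\ln H_t\ge(1+2a)\ln t.$$

Thus $\int_0^{1+a}W_{t-1}(\lambda)\,d\lambda\ge2a\,t^{1+2a}$. This integral has mean at most $1+a$. By Markov's inequality, the expected number of such slots is at most

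$$\frac{1+a}{2a}\sum_{t\ge2}t^{-1-2a}\le\frac{1+a}{4a^2}\le\frac8{d^2}.\tag{5}$$

*Worker $i$.* Now set $\lambda=4c/5$ and

$$Z_t=\exp\Big(\lambda M_i^t-\tfrac58\lambda^2N_i^t+\tfrac12\lambda^2S_i(t)\Big).$$

For $r=r_i^t$, Hoeffding's lemma and (C$_4$) bound the conditional log-moment of $\lambda r(q_i^t-q_i)$ by $\lambda^2\min(r^2,4r)/8$. This minimum is always at most $5r$, and it is at most $5r-4$ when $r\ge1$. By (A), $Z_t$ is therefore a supermartingale.

Since $\lambda-\frac58\lambda^2\le\frac25$, we have

$$\ln Z_1\le z:=\tfrac25r_i^1+\tfrac12\lambda^2.$$

Let $Y=(\max_{t\le T}\ln Z_t-z)^+$. Ville's inequality applied to $e^{-z}Z_t$ gives $\mathbb EY\le1$.

Let $B$ count the slots $t\ge2$ with $I_t=i$ and $\hat q_i^t\ge q_i+c$. If $B\ge1$, consider the last such slot $t$. Then $S_i(t-1)\ge B$. With $N=N_i^{t-1}$, the arithmetic–geometric mean inequality gives

$$M_i^{t-1}\ge cN-\sqrt{2LN}\ge cN/2-L/c.$$

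Because $\lambda c/2=\frac58\lambda^2$, it follows that $\ln Z_{t-1}\ge\frac12\lambda^2B-\frac45L$. Thus $\frac12\lambda^2B\le\frac45L+z+Y$, which also holds when $B=0$. Since $2/\lambda^2<5/d^2$,

$$\mathbb EB\le1+\frac{4L+2\nu+5}{d^2}.\tag{6}$$

Adding (5), (6), and 1 for the first slot proves (4).

*The original constants.* If $4L\ge2\nu+13$, then (4) implies (3). Now suppose $\nu\le4$. By (A), $\sum_jb_j^{\max}\ge1+\nu$. For $T\ge40$, concavity of the logarithm gives

$$4L\ge4\ln40+4\ln(1+\nu)\ge14.7+1.6\nu\ge13+2\nu.$$

For $T\le39$, inequality (3) follows from $S_i(T)\le T\le8\ln2T+1+\pi^2/3$. By convexity, the last inequality need only be checked at $T=1$ and $T=39$. $\square$

### 4.3 Limits of the Bound

To run the algorithm of [15] on an example, we evaluate profits at the UCB index, solve each purchase problem exactly, and break ties in favor of the leader.

**Proposition 4.4.** *For every $\kappa>4$, there is a two-worker instance with both caps equal to $\kappa$ on which this algorithm satisfies (A), but violates (2) for all large $T$.*

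*Proof.* Worker 1 has independent Bernoulli$(1/2)$ scores. Worker 2 has the constant score $q_2=\frac12-y^2$, where $y\in(0,\frac12)$ will be chosen small. Take the long-term budgets so large that the virtual queues stay at zero.

Slot 1 has three tasks, each requiring $\kappa$ units, and each worker performs one. Every later slot has one task requiring $\kappa$ units and two tasks that exceed the caps. Make the feasible task profitable whenever the index is at least $1/4$. The leader then supplies $\kappa$ units and the other worker supplies none, so (A) holds.

Draw in advance the scores $X_2,X_3,\dots$ for the successive purchases from worker 1 after slot 1. Let

$$n=\Big\lceil\frac{2L}{\kappa(y-y^2)^2}\Big\rceil,\qquad E=\Big\{\frac{1+X_2+\dots+X_n}{n}\le\frac12-y\Big\}.$$

On $E$, once worker 1 has been used $n$ times, its index is at most $\frac12-y+(y-y^2)=q_2$. The index of worker 2 always exceeds $q_2$. Hence $S_2(T)\ge T-n$ on $E$.

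Stirling's formula gives $\mathbb P(E)=\exp(-nK(y)+o(n))$, where

$$K(y)=(\tfrac12+y)\ln(1+2y)+(\tfrac12-y)\ln(1-2y)=2y^2+O(y^4).$$

Therefore

$$\mathbb ES_2(T)\ge T^{1-\gamma-o(1)},\qquad\gamma=\frac{2K(y)}{\kappa(y-y^2)^2}.$$

As $y\to0$, we have $\gamma\to4/\kappa<1$. Fix $y$ with $\gamma<1$. Then (3) fails for all large $T$. With only one inferior worker, (2) and (3) are equivalent. $\square$

Assumption (A) cannot simply be omitted either. If no task is feasible after slot 1, the indices never change, and an inferior worker that leads in slot 2 leads forever.

## 5 Conclusion

Under the two premises of its original proof, the regret bound of [15] follows from one exponential moment inequality and one integral over levels. For the published start with one score per slot, the bound holds when selected workers supply at least one unit and all caps are at most 4. For each larger cap, the unrestricted statement has a counterexample.
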